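# On the Error of Kernel Regression over a Group Orbit – A Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one point of a symmetric dataset is withheld, how far off is the prediction that kernel regression makes there? For two interleaved classes with a circulant Gram matrix, Perin and Deny (2025) express this error as a ratio of inverse eigenvalues. Their theory of symmetry learning rests on this formula.

We prove the formula by considering all Fourier labelings together. Their errors are inversely proportional to the eigenvalues, and they average to one. These two facts determine every error. The argument needs no Gaussian likelihood, no cross-validation identity and no inverse of the Gram matrix, and it covers rank-deficient kernels directly. With irreducible representations in place of Fourier modes, it also proves the formula for every finite group.

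## 1. Introduction

A reader who has seen a handwritten character at seven angles will usually recognize it at an eighth. A learning machine may not, and it is useful to know exactly how badly it fails. For very wide networks in the lazy regime, this is a question about kernel regression (Jacot et al., 2018).

Perin and Deny (2025) answer it for $2N$ points with alternating labels and a circulant Gram matrix. Their main result (Proposition 4 of their paper) states that the error on a withheld point is the *spectral error* $\lambda_N^{-1}/\langle\lambda^{-1}\rangle$. Here $\lambda_N$ is the eigenvalue at the highest frequency, and the brackets average over all frequencies. Their Theorem 15 gives the corresponding formula for any finite group and any labels.

The alternating labels contain a single frequency. *Why should their error involve an average over all the others?*

*We show that the denominator is a normalizing constant.* Whatever the kernel, the errors on the $2N$ Fourier labelings have mean one. The kernel only decides how this fixed total is shared, and it gives each frequency a share proportional to its inverse eigenvalue.

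**Outline.** Section 2 reviews the known proofs and the origin of the ideas we use. Section 3 shows the argument on two points. Section 4 contains the complete proofs, first for the circulant case and then for finite groups. Section 5 compares them with the earlier ones. Appendix A, which the main proofs do not use, treats several missing points.

## 2. Prior Work on the Spectral Error, Cross-Validation, and Interpolation

**The spectral error has two published derivations**, both by Perin and Deny (2025). The first whitens a Gaussian distribution and expands an orthogonality condition in Fourier coordinates (their Appendix B). The second diagonalizes the quadratic form $y^{\top}K^{-1}y$ and minimizes it over the missing label (their Appendix C.1). For general groups, they block-diagonalize $K$ and then evaluate the quadratic form, each time by an index computation with the Schur relations (their Appendix C.2). *In our proof, neither the distribution nor the quadratic form appears.*

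**A shorter route goes through the leave-one-out identity** (Dubrule, 1983; Rippa, 1999). For invertible $K$, the error at point $0$ equals $(K^{-1}y)_0/(K^{-1})_{00}$. Ginsbourger and Schärer (2021) give a proof by block inversion, valid for several missing points. Bachmann et al. (2022) apply the identity to neural kernels, and reach singular $K$ through a limit of ridge regressions. In the circulant case, the diagonal entry can be replaced by a normalized trace, as in generalized cross-validation (Golub et al., 1979). Combining these results gives the shortest earlier route to the spectral error that we know of. *Our proof bypasses both the identity and the evaluation of its terms.*

**Interpolating one missing value of a stationary sequence is a classical problem.** Kolmogorov (1941) showed that the error variance is the harmonic mean of the spectral density. The associated error filter has a frequency response proportional to the inverse density, and the spectral error is a finite cyclic counterpart of that response. Kasahara et al. (2007) give a finite-dimensional account. The second identity in our Lemma 4 is the standard form of the normal equations recorded in their Eq. 2.8. *We borrow from this theory the view of the error as a linear functional of the labels.*

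**Kernel regression is known to obey a conservation law.** Simon et al. (2023) show that, without ridge, the learnabilities of an orthonormal basis of target functions sum to the number of training points. They use this law to fix a constant in their estimates for random training sets. *We use the same strategy, with an elementary sum rule at a single test point, and obtain an exact formula.*

## 3. Illustration on a Two-Point Dataset

Take two points with Gram matrix $\begin{pmatrix}1&c\\c&1\end{pmatrix}$, where $|c|<1$, and withhold the first. Kernel regression predicts $c$ times the remaining label.

| Labels | Eigenvalue | Label minus prediction |
|---|---|---|
| $(1,\,1)$ | $1+c$ | $1-c$ |
| $(1,\,-1)$ | $1-c$ | $1+c$ |

The product of eigenvalue and error is the same in both rows, and the two errors average to one. We now show that both properties hold for any number of points.

## 4. An Averaging Proof of the Spectral Error

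The proof uses two situations in which the outcome of regression is evident. (1) If all training labels vanish, the prediction vanishes. (2) If the labels are the kernel values against one training point, the prediction is exact.

### 4.1 General Definitions

**Definition 1 (Gram Matrix).** Let $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$ be a real kernel. The Gram matrix of a finite dataset $(x_a)$ is $K_{ab}=k(x_a,x_b)$. A *labeling* is a complex vector $v=(v(a))$. We write $\delta_a$ for the labeling equal to $1$ at $a$ and $0$ elsewhere.

**Definition 2 (Regression Error).** With the point $x_0$ withheld, kernel regression predicts its label to be $\sum_{a\neq0}w_a v(a)$, where the real weights $w_a$ solve the normal equations

$$
\sum_{a\neq 0}w_aK_{ab}=K_{0b}\qquad\text{for all } b\neq0. \tag{1}
$$

The *error* is the linear functional

$$
E(v)=v(0)-\sum_{a\neq0}w_a v(a). \tag{2}
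$$

Eq. 1 always has a solution, obtained by projecting $\varphi(x_0)$ on the span of the other feature vectors. For invertible $K$ the solution is unique, and the prediction is the Gaussian process mean used by Perin and Deny. Otherwise we fix any solution, such as the one given by the pseudoinverse.

**Definition 3 (Fourier Modes).** Index $2N$ points modulo $2N$, and let $\omega=e^{\mathrm{i}\pi/N}$. The Fourier modes are the labelings $\chi_j(a)=\omega^{ja}$ for $j=0,\dots,2N-1$. The Gram matrix is *circulant* if $K_{ab}=c_{a-b}$, and we then set $\lambda_j=\sum_t c_t\,\omega^{-jt}$. Angled brackets denote the average over the $2N$ frequencies.

The substitution $t=a-b$ and the sum of a geometric series give, respectively,

$$
K\chi_j=\lambda_j\chi_j,\qquad \frac1{2N}\sum_j\chi_j=\delta_0. \tag{3}
$$

### 4.2 Spectral Error

We first write down the two evident situations. They require no symmetry.

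**Lemma 4.** *We have $E(\delta_0)=1$. Moreover, there is a number $s$ such that $E(Kv)=s\,v(0)$ for every labeling $v$.*

**Proof.** The first claim is Eq. 2 with $v=\delta_0$. Eq. 1 says that $E$ vanishes on every column of $K$ other than column $0$. Let $s$ be its value on column $0$. ∎

**Proposition 5 (Perin and Deny, 2025, Proposition 4).** *Suppose that $2N$ points have alternating labels $\pm1$ and a circulant Gram matrix with $\lambda_N\neq0$. At any withheld point, kernel regression predicts $1-\varepsilon_s$ times the true label, where*

$$
\varepsilon_s=\frac{\lambda_N^{-1}}{\langle\lambda^{-1}\rangle}.
$$

*If another eigenvalue vanishes, the denominator is read as infinite and $\varepsilon_s=0$.*

**Proof.** A cyclic shift preserves $K$ and changes the labels at most by a global sign. We may therefore withhold point $0$ and take the labels to be $\chi_N$, so that $\varepsilon_s=E(\chi_N)$. Apply $E$ to both identities in Eq. 3. By Lemma 4,

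$$
s=\lambda_jE(\chi_j)\quad\text{for all } j,\qquad\qquad \frac1{2N}\sum_jE(\chi_j)=1.
$$

If no eigenvalue vanishes, then $E(\chi_j)=s\lambda_j^{-1}$ and $s\langle\lambda^{-1}\rangle=1$. Taking $j=N$ gives the formula. If some eigenvalue vanishes, then $s=0$, and so $E(\chi_N)=0$. ∎

The rank-deficient case is the one that Perin and Deny invoke for convolutional networks with global average pooling, under the same condition $\lambda_N\ne0$.

### 4.3 Extension to General Finite Groups

Let a finite group $G$ with identity $e$ act on the inputs. Suppose that the kernel is *stationary*, meaning $k(g.x,g.x')=k(x,x')$. The dataset is an orbit $(g.x)_{g\in G}$, and $e$ plays the role of the withheld index $0$. If $\kappa(g)=k(x,g.x)$ is the first row of the Gram matrix, then $K_{gh}=K_{hg}=\kappa(h^{-1}g)$.

Let $\sigma$ run over the inequivalent irreducible unitary representations of $G$, and let $d_\sigma$ be their dimensions. In the normalization of Perin and Deny, the Fourier coefficients of $v:G\to\mathbb C$ and the inversion formula are

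$$
\hat v_\sigma=\sqrt{\frac{d_\sigma}{|G|}}\sum_{g}v(g)\,\sigma(g^{-1}),\qquad
v(g)=\sum_\sigma\sqrt{\frac{d_\sigma}{|G|}}\operatorname{Tr}\big[\hat v_\sigma\,\sigma(g)\big]. \tag{4}
$$

Fourier inversion (Serre, 1977, Section 6.2) is the only outside result we use.

**Theorem 6 (Perin and Deny, 2025, Theorem 15).** *Suppose that every $\hat\kappa_\sigma$ is invertible, which holds whenever $K$ is invertible. For any labeling $y:G\to\mathbb C$, the prediction at the withheld point $e$ is $y(e)+\varepsilon$, where*

$$
\varepsilon=-\frac{\sqrt{|G|}\,\sum_\sigma d_\sigma\operatorname{Tr}\big[\hat\kappa_\sigma^{-1}\hat y_\sigma\big]}{\sum_\sigma d_\sigma^{3/2}\operatorname{Tr}\big[\hat\kappa_\sigma^{-1}\big]}. \tag{5}
$$

**Proof.** Regard $\sigma$ as a matrix of labelings, and let $K$ and $E$ act on each entry. Substituting $h=gt^{-1}$ gives

$$
(K\sigma)(g)=\sum_t\kappa(t)\,\sigma(gt^{-1})=\sqrt{|G|/d_\sigma}\;\sigma(g)\,\hat\kappa_\sigma .
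$$

Apply $E$. Since $\sigma(e)=I$, Lemma 4 yields

$$
E(\sigma)\,\hat\kappa_\sigma=s\sqrt{d_\sigma/|G|}\;I. \tag{6}
$$

(If $K$ is invertible, then $\delta_e$ lies in its range, so $s\neq0$ by Lemma 4. Eq. 6 then shows that $\hat\kappa_\sigma$ is invertible.)

Now apply $E$ to the expansions of $y$ and of $\delta_e$ in Eq. 4. The coefficients of $\delta_e$ are $\sqrt{d_\sigma/|G|}\,I$, so Eq. 6 gives

$$
E(y)=\frac{s}{|G|}\sum_\sigma d_\sigma\operatorname{Tr}\big[\hat\kappa_\sigma^{-1}\hat y_\sigma\big],
\qquad
1=\frac{s}{|G|^{3/2}}\sum_\sigma d_\sigma^{3/2}\operatorname{Tr}\big[\hat\kappa_\sigma^{-1}\big].
$$

Divide the first identity by the second, and recall that $\varepsilon=-E(y)$. ∎

**Remark.** The published formula has the adjoint $\hat y_\sigma^{*}$ in place of $\hat y_\sigma$. Each $\hat\kappa_\sigma$ is Hermitian, because $\kappa$ is real and $\kappa(g^{-1})=\kappa(g)$. Inserting the adjoint therefore conjugates the right side of Eq. 5. For real labels, $\varepsilon$ is real and the two formulas agree. For complex labels, the published expression equals $\bar\varepsilon$, and Eq. 5 is the correct form.

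## 5. Discussion

**What has been removed from the earlier proofs?** Both published derivations, and the leave-one-out route, first express the prediction through $K^{-1}$ or $K^{-1/2}$. They do so by Gaussian conditioning, by minimization or by a cross-validation identity. They must then analyze that matrix in the Fourier domain. We omit both stages, and apply the defining equations of regression directly to the Fourier modes.

**The saving depends on the case.** For invertible circulant matrices, the leave-one-out route is already short, and the gain is modest. Its identity would follow from Lemma 4 by inverting $K$, after which the diagonal of $K^{-1}$ would remain to be computed. Our proof ends before either step. For singular matrices, one sentence replaces a limit of regularized problems. For non-abelian groups, one change of variable replaces the block-diagonalization and both computations with the Schur relations.

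**The proof separates two constraints on symmetry learning.** The mean error over Fourier labelings is one for every predictor that is linear in the training labels. The kernel enters only through the shares $\lambda_j^{-1}$. A fixed kernel therefore has small error on the alternating labels only if other frequencies carry the total. Methods that adapt the kernel to the labels, such as those studied by Tomàs et al. (2026), are not linear in the labels and fall outside the argument.

## Appendix A. Extension to Several Missing Points

Perin and Deny (2025, Appendix B.1) also derive a linear system for a set $P$ of withheld points, when $K$ is circulant and invertible. The same argument recovers it.

Each point of $P$ is predicted from the points outside $P$ by its own normal equations. Let $E(v)\in\mathbb C^P$ collect the errors. As in Lemma 4, we have $E(\delta_q)=\delta_q|_P$ for $q\in P$, and $E$ vanishes on the columns of $K$ indexed outside $P$. Hence $E(Kv)=S\,v|_P$ for some square matrix $S$, and

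$$
E(\chi_j)=\lambda_j^{-1}\,S\,\chi_j|_P .
$$

Apply $E$ to $\delta_q=\frac1{2N}\sum_j\omega^{-jq}\chi_j$ for each $q\in P$. This gives $SA=I$, where

$$
A_{pq}=\frac1{2N}\sum_j\frac{\omega^{j(p-q)}}{\lambda_j},\qquad p,q\in P.
$$

Thus $A\,E(\chi_N)=\lambda_N^{-1}\chi_N|_P$. In terms of the predictions $\mu_q$ for the alternating labels,

$$
\sum_{q\in P}A_{pq}\big((-1)^q-\mu_q\big)=\frac{(-1)^p}{\lambda_N}\qquad\text{for all }p\in P,
$$

which is their system.
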